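# A Note on Lexicographic Pivots That Select Exactly the Non-Redundant Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Imbert and Van Hentenryck proved that the leaving variables of a system in lexicographic solved form are non-redundant, provided that the non-basic variables are ordered first. Their criterion is only sufficient, and it can fail at the second pivot if the ordering is kept. In this paper, we turn it into an equivalence valid for any number of pivots. Consider a system in lexicographic solved form with $n$ equations, $m$ non-basic variables, and no duplicate constraints. We show that one sort of the rows and at most $\min(n,m)$ degenerate pivots produce a fixed ordering and a solved form with the following property: a variable is non-redundant if and only if it is non-basic or leaves the basis in some sequence of lexicographic pivots. The pivots are then exactly those of the system without its redundant constraints, although these have not been identified. We also characterize the leaving variables of an arbitrary ordering, give an incremental variant for systems without implicit equalities, and determine what the signs of one lexicographic solved form imply about each variable.

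## 1 Introduction

Redundant constraints leave the solution set of a linear program unchanged, but they affect the simplex algorithm. They create additional bases and may increase the number of iterations [14]. They are common in constraint logic programming, where a system is built one constraint at a time.

They can be removed by semantic methods, that is, by optimization. Clarkson's algorithm [3] solves one linear program per constraint and uses ray shooting to keep these programs small (see [1] for a recent implementation). Syntactic methods inspect the tableau instead [10]. Imbert and Van Hentenryck [7, 8] studied them for the lexicographic solved form of [16]. Their main theorem [7, Theorem 24] states that the variable selected by the lexicographic pivoting rule is non-redundant when the non-basic variables are ordered first. Like ray shooting, it certifies the first constraint met from an interior point. Fukuda, Gärtner, and Szedlák [6] later showed that the status of each variable is certified by the signs of some tableau. They also considered a fixed lexicographic perturbation, but it may turn a redundant constraint that touches the solution set into a non-redundant one.

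We show that a fixed ordering which avoids this defect can be found by sorting. For a system in lexicographic solved form without duplicate constraints, this ordering strengthens the theorem of [7] in three ways.

1. All non-basic variables and all leaving variables are non-redundant, after any number of pivots.
2. Conversely, every non-redundant variable is non-basic or leaves in some sequence of at most $(s-m)^{\log_2 m}$ pivots. Here $s$ is the number of non-redundant variables and $m$ is the dimension.
3. The redundant constraints have no influence on the lexicographic pivots. This can save exponentially many iterations.

We do not claim a faster algorithm for listing all redundant constraints, and the bound in the second item is an existence statement. The main theorem rests on two known geometric ideas: lexicographic perturbations of this kind are polar to pulling triangulations [5], and a lexicographically extreme point is a vertex, as in the bottom-vertex triangulation [11]. To our knowledge, they have not been used to obtain the properties above.

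Sections 2 and 3 collect what we need about redundancy and about the solved form. The new results are in Section 4. Section 5 works through an example, and Section 6 concludes.

## 2 Redundancy of Linear Constraints

We work with a system $E$ of equations
$$y_i=a_{i0}+\sum_{j=1}^m a_{ij}x_j\qquad(1\le i\le n)$$
on $N=n+m$ slack variables, with $m\ge1$. The $y_i$ are *basic* and the $x_j$ are *non-basic*. The equations define an affine space $A$ of dimension $m$. A *solution* is a point of $A$ where all variables are nonnegative, and it is *positive* if they are all positive. The solutions form a polyhedron $P$.

A *tableau* of $E$ is an equivalent system solved for some set of $n$ variables. Its *basic solution* sets the non-basic variables to zero, and a pivot is *degenerate* if it does not change this point. A *subsystem* is obtained from a tableau by deleting some equations together with their basic variables.

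**Definition 1** A variable $x$ is *redundant* if $x\ge0$ at every point of $A$ where the other variables are nonnegative. Two distinct variables are *duplicates* if one is a positive multiple of the other on $A$.

Redundancy is described by the affine form of Farkas' lemma.

**Lemma 2** Let $E$ have a solution. A variable $x$ is redundant iff an identity
$$x=c_0+\sum_{z\in Z}c_z z\tag{1}$$
holds on $A$, where $Z$ is a set of variables not containing $x$, $c_0\ge0$, and $c_z>0$ for all $z\in Z$.

**Proof** See [13, Chapter 7]. □

Non-redundancy is described by points.

**Lemma 3** Let $E$ have a positive solution $q$. The following are equivalent.

1. The variable $x$ is non-redundant.
2. At some point of $A$, $x=0$ and all other variables are positive.
3. At some point of $A$, $x<0$ and all other variables are positive.

**Proof** Assume 1, and take a point where $x<0$ and the other variables are nonnegative. The open segment from this point to $q$ contains a point as in 2. If $p$ is as in 2, then $p+\theta(p-q)$ is as in 3 for small $\theta>0$. Clearly 3 implies 1. □

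Both lemmas use only that the variables are affine functions on an affine space. They therefore apply to any finite system of linear inequalities.

**Remark 4** If $E$ has a positive solution and no duplicates, its non-redundant variables correspond one-to-one to the facets of $P$, and their sign constraints suffice to define $P$ [13, Chapter 8]. Duplicates are easy to remove, since the sort of Section 4 places them next to each other.

## 3 The Lexicographic Solved Form

Let $\gg$ be a total ordering of the variables, and let $r(x)$ be the rank of $x$. The greatest variable has rank 1. A non-zero vector is *lexicographically positive* if its first non-zero entry is positive.

**Definition 5** The *vector* $v_i$ of the equation of $y_i$ has entries numbered $0,\dots,N$. It has $a_{i0}$ in position 0, $a_{ij}$ in position $r(x_j)$, $-1$ in position $r(y_i)$, and zeros elsewhere. A tableau is in *lexicographic solved form* (LSF) if all its vectors are lexicographically positive.

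Thus an equation in LSF has a nonnegative constant. If the constant is zero, the greatest variable of the right-hand side has a positive coefficient and is greater than the basic variable. It is called the *leading* variable. The definition in [7, 16] also allows equations $y=0$. They constrain no other variable, and we assume that they have been set aside.

**Definition 6** Let $x_e$ be an entering variable. Among the equations with $a_{ie}<0$, if there are any, the *lexicographic rule* selects the one for which $v_i/a_{ie}$ is lexicographically greatest. Its basic variable is the *leaving* variable, and the exchange is a *lexicographic pivot*.

We use the classical interpretation of lexicographic rules as perturbations [2, 4]. For LSF, the constraints move inwards:
$$P_\varepsilon=\{p\in A\mid p_x\ge\varepsilon^{r(x)}\text{ for every variable }x\}.$$

**Lemma 7** For any ordering, $E$ has a tableau in LSF iff it has a positive solution. In that case, the following hold for all sufficiently small $\varepsilon>0$.

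1. $P_\varepsilon$ is a simple polyhedron of dimension $m$. Its vertices correspond one-to-one to the tableaux in LSF, and the variables at their bounds at a vertex are exactly the non-basic ones.
2. The lexicographic pivots are the moves along the bounded edges of $P_\varepsilon$. In particular, they preserve LSF and connect any two tableaux in LSF.

**Proof** Take any tableau and put its non-basic variables at their bounds. Then $y_i-\varepsilon^{r(y_i)}$ is the polynomial $v_i(\varepsilon)$ whose coefficients form the vector $v_i$. This polynomial is non-zero, and for small $\varepsilon$ it has the sign of the first non-zero entry of $v_i$. There are finitely many tableaux, so one threshold for $\varepsilon$ serves for all. Hence the point lies in $P_\varepsilon$ iff the tableau is in LSF, and then no basic variable is at its bound. Every vertex arises in this way, which gives 1.

A positive solution lies in $P_\varepsilon$ for small $\varepsilon$, and $P_\varepsilon$ then has a vertex because it contains no line. Conversely, every point of $P_\varepsilon$ is a positive solution.

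When $x_e$ is raised from its bound, a variable $y_i$ with $a_{ie}<0$ reaches its own bound after a step of length $v_i(\varepsilon)/|a_{ie}|$. The lexicographic rule selects the shortest step. This gives 2, since the graph of a polyhedron containing no line is connected. □

The theorem that we improve can now be stated.

**Theorem 8** Let $E$ be in LSF for an ordering in which every non-basic variable is greater than every basic variable. Assume that no two right-hand sides are proportional. Then every leaving variable is non-redundant.

**Proof** See [7, Theorem 24], or Remark 12 below. □

A pivot does not in general preserve the hypothesis on the ordering, and Section 5 shows that the next leaving variable may be redundant. One can reorder after each pivot, but the perturbed polyhedron then changes at each step. With a fixed ordering, results on the graph of one polyhedron apply, such as the following.

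**Theorem 9** The graph of an $m$-dimensional polyhedron that contains no line and has $s>m$ facets has diameter at most $(s-m)^{\log_2m}$.

**Proof** See Todd [15]. □

## 4 Redundancy With a Sorted LSF

We begin by naming the variables that lexicographic pivots can reach.

**Definition 10** Let $E$ have a positive solution, and fix an ordering. A variable is *exposed* if it is non-basic in some tableau of $E$ in LSF. The ordering is *faithful* for $E$ if the exposed variables are exactly the non-redundant ones.

Start from any tableau in LSF. By Lemma 7, a variable is exposed iff it is non-basic in this tableau or leaves in some sequence of lexicographic pivots from it.

The first theorem extends Theorem 8 to every ordering and every number of pivots. In polar terms, it describes the points used by a pulling triangulation.

**Theorem 11** Let $E$ have a positive solution. A variable $x$ is exposed for $\gg$ iff there is a solution in which $x=0$ and every variable greater than $x$ is positive.

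**Proof** Let $x$ be non-basic in a tableau in LSF. Give each non-basic variable $z\gg x$ the value $\varepsilon^{r(z)}$, with $\varepsilon$ small, and give the other non-basic variables the value 0. Consider a basic variable $y$. If its constant is positive, or if its leading variable is greater than $x$, then $y>0$. Otherwise every term of its equation vanishes, so $y=0$. In this case $y$ is smaller than its leading variable, and hence smaller than $x$. The point is therefore a solution of the required kind.

Conversely, let $p$ be such a solution and let $q$ be a positive solution. Consider
$$p'=(1-\theta)p+\theta q,\qquad\theta=\varepsilon^{r(x)}/q_x.$$
Then $p'_x=\varepsilon^{r(x)}$. For small $\varepsilon$, we also have

- $p'_z\ge(1-\theta)p_z>\varepsilon^{r(z)}$ if $z\gg x$, because $p_z>0$;
- $p'_z\ge\theta q_z>\varepsilon^{r(z)}$ if $x\gg z$, because $r(z)>r(x)$.

So the face of $P_\varepsilon$ on which $x$ is at its bound is non-empty. It has a vertex, and $x$ is non-basic there by Lemma 7. □

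**Remark 12** By Lemma 3 and Theorem 11, every non-redundant variable is exposed, and the smallest variable is exposed only if it is non-redundant. This gives Theorem 8. Under its hypotheses, the first $m+1$ entries of the vectors determine the leaving variable, since a tie would give proportional right-hand sides. We may therefore make the leaving variable the smallest one without affecting LSF or the pivot.

To obtain a faithful ordering, we need every redundant variable to come after one of the variables that imply it, unless the constant in (1) is positive. This can be arranged without knowing any of these implications.

**Definition 13** Let $E$ be in LSF, without duplicates, with $x_1\gg\dots\gg x_m$. The *row* of $y_i$ is $(a_{i0},\dots,a_{im})$. The row of $x_j$ is the unit vector with 1 in position $j$. All rows are lexicographically positive.

The *level* $\ell(z)\in\{0,\dots,m\}$ of a variable $z$ is the position of the first non-zero entry of its row. The *normalized row* $\rho(z)$ is the row divided by that entry. The *sorted ordering* is defined by $z\succ z'$ iff

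- $\ell(z)<\ell(z')$, or
- $\ell(z)=\ell(z')$ and $\rho(z)$ is lexicographically smaller than $\rho(z')$.

The ordering is total because there are no duplicates. It is computed once, from $E$, with $O(Nm\log N)$ arithmetic operations and comparisons.

**Lemma 14** In every identity (1), either $c_0>0$ or $z\succ x$ for some $z\in Z$.

**Proof** Suppose that $c_0=0$ and that $x\succ z$ for all $z\in Z$. The identity is an equality of rows, so $Z$ is non-empty and $\rho(x)=\sum_{z\in Z}\lambda_z\rho(z)$ with all $\lambda_z>0$. Let $j=\ell(x)$. Every $z\in Z$ has level at least $j$, and position $j$ gives $\sum_{\ell(z)=j}\lambda_z=1$. Hence
$$0=\sum_{z\in Z,\ \ell(z)=j}\lambda_z\bigl(\rho(z)-\rho(x)\bigr)+\sum_{z\in Z,\ \ell(z)>j}\lambda_z\rho(z).$$
Every term on the right is lexicographically positive, a contradiction. □

We come to the main result.

**Theorem 15 [Sorting Theorem]** Let $E$ be in LSF, without duplicates, and with $s$ non-redundant variables. At most $\min(n,m)$ degenerate pivots transform $E$ into a tableau $E^*$ in LSF for the sorted ordering. For this ordering, the following hold.

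1. A variable is non-redundant iff it is non-basic in $E^*$ or leaves in some sequence of lexicographic pivots from $E^*$. More generally, the ordering is faithful for every subsystem of $E$.
2. Each non-redundant basic variable of $E^*$ leaves in some sequence of at most $(s-m)^{\log_2m}$ lexicographic pivots.
3. Let $E^\circ$ be obtained from $E^*$ by deleting the equations of the redundant variables. The tableaux in LSF of $E$ and of $E^\circ$ have the same sets of non-basic variables. Corresponding tableaux have the same leaving variable for each entering variable.
4. A vertex of $P$ lying on $f$ facets is the basic solution of at most $\binom fm$ tableaux in LSF. In particular, if $P$ is simple, no lexicographic pivot is degenerate.

**Proof** We first construct $E^*$. For $1\le j\le m$, let $w_j$ be the $\succ$-greatest variable of level $j$. It exists because $x_j$ has level $j$.

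Choose any one variable from each of the levels $1,\dots,m$. Their rows have zero constants and form a triangular matrix with positive diagonal. So they are the non-basic variables of a tableau with the same basic solution as $E$. We can therefore replace $x_j$ by $w_j$, one index at a time, by degenerate pivots. A pivot is needed only when $w_j$ is basic in $E$, so there are at most $\min(n,m)$ pivots. Let $E^*$ be the result.

Let $z$ be basic in $E^*$. If $\ell(z)=0$, its constant is unchanged and positive. If $\ell(z)=j\ge1$, triangularity shows that $z$ is a linear combination of $w_j,\dots,w_m$ with a positive coefficient on $w_j$. We have $w_j\succ\dots\succ w_m$ and $w_j\succ z$. Hence $E^*$ is in LSF for $\succ$.

(Part 1) Non-redundant variables are exposed by Remark 12. Suppose that $x$ is both exposed and redundant. Evaluate its identity (1) at the solution given by Theorem 11. The left-hand side is zero, while the right-hand side is positive by Lemma 14. So $\succ$ is faithful for $E$. The argument also applies to any subsystem, since a subsystem has a positive solution and its identities hold on $A$.

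(Part 2) By Lemma 7, the facets of $P_\varepsilon$ correspond to the exposed variables. By part 1, there are $s$ of them. If some basic variable of $E^*$ is non-redundant, then $s>m$. Apply Theorem 9 to the vertex of $E^*$ and a vertex at which that variable is non-basic.

(Part 3) Let $T$ be a tableau of $E$ in LSF. By part 1, all redundant variables are basic in $T$. Deleting their equations gives a tableau $T^\circ$ of $E^\circ$ in LSF.

Fix an entering variable. If $T$ has no leaving variable, neither has $T^\circ$. Otherwise, the leaving variable of $T$ is non-redundant, so its equation remains in $T^\circ$. It is still selected there, because the remaining vectors have only lost zero entries. Thus the pivots agree. By Lemma 7, every tableau of $E^\circ$ in LSF is reached from $E^\circ$ by such pivots, and so has the form $T^\circ$.

(Part 4) The non-basic variables of a tableau in LSF are non-redundant and vanish at its basic solution. By Remark 4, they are chosen among $f$ variables. If $P$ is simple, then $f=m$, and distinct tableaux in LSF have distinct basic solutions. □

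**Remark 16** The journal version [8] of [7] bounds the number of redundant variables by $\min(2n-1,n+m)$. Theorem 15 names $m$ non-redundant variables, and so confines the redundant ones to an explicit set of size $n$. This is optimal, since all $n$ basic variables are redundant when all entries are positive.

Any improvement of part 2 would be a diameter bound for simple polyhedra. Indeed, take a simple polyhedron with $m\ge2$, with $s-1$ facets, and with two vertices at distance $D\ge1$. Cut off the second vertex by a new constraint, and start at the first. The new variable cannot leave in fewer than $D$ pivots.

The next example shows that part 3 can make an exponential difference.

**Example 17** Let $\sigma_i=u_1+\dots+u_i$ and $\sigma_0=0$. Consider the system
$$u'_i=z_i-u_i-2\sigma_{i-1}\quad(1\le i\le k),\qquad t=1-\sum_{i=1}^k(u_i+u'_i),$$
with the $z_i$ and $u_i$ non-basic. Its solution set is a simplex in the coordinates $u,u'$, and the $z_i$ are redundant. Take $z_k\gg\dots\gg z_1$, followed by the $u_i$ and then by the basic variables. This ordering satisfies the hypothesis of Theorem 8. We maximize $\sigma_k$, always entering the first improving variable in the list $u_1,u'_1,\dots,u_k,u'_k,z_1,\dots,z_k,t$.

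The perturbation creates a Klee–Minty cube [17]. Keep all $z_i$ non-basic, together with either member of each pair $\{u_i,u'_i\}$. All $2^k$ resulting tableaux are in LSF, since $z_i$ leads the equation of pair $i$ and $t$ has constant 1. By Lemma 7, entering one member of a pair makes the other leave. We have
$$\sigma_i=\sigma_{i-1}+u_i=z_i-u'_i-\sigma_{i-1}.$$
So the non-basic member of pair $i$ has coefficient $(-1)^{h_i}$ in $\sigma_k$, where $h_i$ counts the indices $j\ge i$ with $u'_j$ non-basic. A pivot in pair $i$ reverses the signs of pairs $1,\dots,i$. Read $+$ as 1 and $-$ as 0, with pair 1 as the lowest digit. The run then counts down from $2^k-1$ to 0, making $2^k-1$ degenerate pivots.

With the sorted ordering, $k$ pivots replace the $z_i$ by the $u'_i$ and give $E^*$. One further pivot reaches the optimum.

The sorted ordering depends on the system, and it uses the inward perturbation of LSF. The next theorem shows that neither feature can be dropped from part 1 of Theorem 15.

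**Theorem 18**

1. No fixed ordering of the linear inequalities in two unknowns is faithful for all systems with a positive solution and no duplicates.
2. For the outward perturbation $x\ge-\varepsilon^{r(x)}$, there is such a system for which no ordering preserves redundancy in every subsystem.

**Proof** (Part 1) Take five homogeneous inequalities whose normals are the vertices of a regular pentagon centered at the origin. Let $t$ be the greatest, and form the system consisting of $t$ and its two neighbors. It has a positive solution. The variable $t$ is a positive combination of its neighbors, so it is redundant. By Theorem 11 applied to the origin, it is also exposed.

(Part 2) Take the variables $t_j=\xi+j\eta$ for $0\le j\le3$, where $\xi$ and $\eta$ are free. In the subsystem on $t_0,t_1,t_2$, the variable $t_1=(t_0+t_2)/2$ is redundant. It remains so after perturbation only if $2\varepsilon^{r(t_1)}\ge\varepsilon^{r(t_0)}+\varepsilon^{r(t_2)}$. For small $\varepsilon$, this forces $t_1\gg t_2$. The subsystem on $t_1,t_2,t_3$ forces $t_2\gg t_1$ in the same way. □

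Part 1 matters for an incremental solver, which does not know its future constraints. One additional column removes the obstacle. The geometric idea is that of an inner parallel body [12], and a ball contained in a polyhedron can touch only facets. To avoid square roots, we define, for $g\ne0$,
$$\nu(g)=\|g\|_1+\frac{\|g\|_2^2}{\|g\|_1}.$$
This function is positive and positively homogeneous, and it is rational on rational vectors.

**Lemma 19** Let $g=g_1+\dots+g_k$, where all these vectors are non-zero. Then $\nu(g)\le\sum_i\nu(g_i)$. Equality implies that every $g_i$ is a positive multiple of $g$.

**Proof** Let $\tau_i=\|g_i\|_1$ and $\tau=\sum_i\tau_i$, so that $\tau\ge\|g\|_1\ge\|g\|_2$. The function $\theta\mapsto\theta+\|g\|_2^2/\theta$ is increasing for $\theta\ge\|g\|_2$. Hence
$$\nu(g)\le\tau+\frac{\|g\|_2^2}{\tau}=\sum_i\nu(g_i)-\sum_i\tau_i\left\|\frac{g_i}{\tau_i}-\frac g\tau\right\|_2^2,$$
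where the equality follows by expanding the squares. Both claims follow. □

**Theorem 20** Let $I$ be a finite system of inequalities $t_i=b_i+g_i\cdot\xi\ge0$, where $g_i\ne0$ and no $t_i$ is a positive multiple of another. Let $I_\varepsilon$ be the system $t_i\ge\varepsilon\nu(g_i)$.

1. For every $\varepsilon>0$, an inequality of $I_\varepsilon$ that is tight at some solution of $I_\varepsilon$ is non-redundant in $I$.
2. For small $\varepsilon>0$, $I_\varepsilon$ is satisfiable iff some point makes all $t_i$ positive. In that case, every non-redundant inequality of $I$ is non-redundant in $I_\varepsilon$.

**Proof** Let $p$ be a solution of $I_\varepsilon$ with $t_k(p)=\varepsilon\nu(g_k)$, and suppose that $t_k$ is redundant in $I$. By Lemma 2, $t_k=c_0+\sum_{i\in Z}c_it_i$ with $k\notin Z$, $c_0\ge0$, and $c_i>0$. The set $Z$ is non-empty because $g_k\ne0$. By Lemma 19,
$$\varepsilon\nu(g_k)=c_0+\sum_{i\in Z}c_it_i(p)\ge\varepsilon\sum_{i\in Z}\nu(c_ig_i)\ge\varepsilon\nu(g_k).$$
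So equality holds throughout. For any $i\in Z$, we get $g_i=\mu g_k$ with $\mu>0$, and $t_i(p)=\varepsilon\nu(g_i)=\mu t_k(p)$. Thus $t_i=\mu t_k$ identically, a contradiction.

A point making all $t_i$ positive solves $I_\varepsilon$ for small $\varepsilon$, and the converse is clear. If $t_k$ is non-redundant, Lemma 3 gives a point where $t_k<0$ and all other $t_i$ are positive. For small $\varepsilon$, this point violates only inequality $k$ of $I_\varepsilon$. □

To use Theorem 20, store the coefficients of $\varepsilon$ as a second column of constants, and compare pairs lexicographically in the ratio test. This takes $O(n)$ operations. In every feasible tableau of $I_\varepsilon$, all non-basic slack variables and all slack variables tied to leave are then non-redundant. The remaining ties may be broken by any anti-cycling rule. Each bound $\varepsilon\nu(g_i)$ depends on its own inequality only, so the bounds stay valid under additions and deletions. If an equality is added or discovered, it must be eliminated and the bounds recomputed.

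Our last result concerns a single tableau. The criteria of [7] depend on the ordering, and the example in that paper changes the ordering by hand. The following test covers all orderings at once.

**Definition 21** Let $M_x$ be the matrix $(a_{ij})$, including the column of constants, with the row of $x$ negated if $x$ is basic and the column of $x$ negated otherwise. The *elimination test* repeats the following step as long as possible: find a column that has a positive entry and no negative entry in the remaining rows, and delete the rows in which it is positive. The test *succeeds* if no row remains.

By counting the negative entries left in each column, the test runs in time $O(nm)$. The matrix facts behind the next theorem belong to the theory of qualitative semipositivity [9]. We include their short proofs.

**Theorem 22** Let $E$ be in LSF, and let $\mathcal Q$ be the class of all systems whose entries have the same signs as those of $E$.

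1. A variable $x$ is non-redundant in every system of $\mathcal Q$ iff the elimination test succeeds on $M_x$.
2. It is redundant in every system of $\mathcal Q$ iff some row of $M_x$ has no positive entry.

**Proof** Every system of $\mathcal Q$ is in LSF, and so has a positive solution. By Lemma 3, $x$ is non-redundant in it iff $M_xv>0$ for some $v>0$. Here $v$, scaled so that $v_0=1$, lists the absolute values of the non-basic variables.

(Part 1) Suppose that the test succeeds. List the columns in their order of use, followed by the unused ones, and give them the values $\varepsilon,\varepsilon^2,\dots$. Each row is positive in the column that deleted it and zero in the earlier columns. Hence $M_xv>0$ for small $\varepsilon$.

Suppose instead that a non-empty set $R$ of rows remains. Each column is zero on $R$ or has a negative entry in $R$. Choose the system of $\mathcal Q$ in which the positive entries of $M_x$ are 1 and the negative entries are $-n$. The sum of the rows in $R$ has no positive entry, so no suitable $v$ exists.

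(Part 2) A row without a positive entry rules out $M_xv>0$. If every row has a positive entry, choose the positive entries equal to $m+1$ and the negative entries equal to $-1$. Then $v=(1,\dots,1)$ satisfies $M_xv>0$. □

Theorems 25, 27, and 29 of [7] are conditions on signs, so the test subsumes them. Applied after the pivot, it also subsumes Theorem 8 for every ordering. Indeed, by Remark 12, the new tableau is in LSF for an ordering in which the variable that left is the smallest, and the same holds for every tableau with these signs.

Part 2 accounts for the observation in [7] that redundancy is harder to detect than non-redundancy. Every row of $E$ has a positive entry, so only the two classical sign criteria for redundancy exist. Either $x$ is basic and its row is nonnegative, or $x$ has the only positive entry of some row, the constant included.

**Example 23** In the system of [7, Section 5], the variable $x_3$ is settled by a reduction followed by a change of ordering. The elimination test settles it directly, using the column of constants and then the columns of $x_6$ and $x_5$.

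## 5 A Complete Example

The following system is in LSF for $x_1\gg\dots\gg x_6$.

| | Cte | $x_1$ | $x_2$ |
|---|---|---|---|
| $x_3$ | 2 | −1 | 0 |
| $x_4$ | 1 | −1 | 1 |
| $x_5$ | 1 | 0 | −1 |
| $x_6$ | 0 | 1 | −1 |

When $x_1$ enters, $x_4$ leaves, and it is non-redundant by Theorem 8. The new tableau contains $x_3=1-x_2+x_4$ and $x_5=1-x_2$. If $x_2$ enters next, the lexicographic rule selects $x_3$, although $x_3=x_4+x_5$ is redundant. This agrees with Theorem 11, since $x_3$ vanishes at the solution with $x_1=2$ and $x_2=1$.

The normalized rows, in sorted order, are as follows.

| | Level | Normalized row |
|---|---|---|
| $x_4$ | 0 | $(1,-1,1)$ |
| $x_3$ | 0 | $(1,-1/2,0)$ |
| $x_5$ | 0 | $(1,0,-1)$ |
| $x_6$ | 1 | $(0,1,-1)$ |
| $x_1$ | 1 | $(0,1,0)$ |
| $x_2$ | 2 | $(0,0,1)$ |

One degenerate pivot replaces $x_1$ by $x_6$ and gives $E^*$.

| | Cte | $x_6$ | $x_2$ |
|---|---|---|---|
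| $x_4$ | 1 | −1 | 0 |
| $x_3$ | 2 | −1 | −1 |
| $x_5$ | 1 | 0 | −1 |
| $x_1$ | 0 | 1 | 1 |

By Theorem 15, $x_6$ and $x_2$ are non-redundant. When $x_6$ enters, $x_4$ leaves, and we obtain the same equations for $x_3$ and $x_5$ as before. Now $x_4\succ x_3\succ x_5$, so $x_5$ leaves when $x_2$ enters.

The tableaux in LSF have the non-basic sets $\{x_6,x_2\}$, $\{x_4,x_2\}$, $\{x_4,x_5\}$, and $\{x_6,x_5\}$, one for each vertex of the parallelogram $P$. The variables $x_1$ and $x_3$ occur in none of them, and they are exactly the redundant variables.

## 6 Conclusion

We have shown that the criterion of Imbert and Van Hentenryck on leaving variables becomes necessary and sufficient, over all pivot sequences, once the variables are sorted. For a system in LSF without duplicates, the price is one sort and at most $\min(n,m)$ degenerate pivots. Afterwards, the lexicographic rule behaves as if the redundant constraints were absent. No ordering chosen in advance has this property, but one additional column keeps all leaving variables non-redundant in systems without implicit equalities.

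Redundant equations must still be stored and updated, and finding a sequence of pivots that makes a given variable leave remains an optimization problem. We have not measured the practical gain. It would be useful to do so for reverse search [18], whose running time is proportional to the number of bases it visits.
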